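# Tracking of Learning Experts

Claude

*Autonomous unpublished manuscript*

***Abstract*—When several learning algorithms are trained side by side, the best one changes over time: a quick learner leads first, and is later overtaken by one that leaves its plateau. We ask what it costs, with bandit feedback, to do as well as the expert that is best at each round. If the learning curves of $M$ experts change value $S$ times in total during $T$ rounds, the theory of switching bandits gives a regret of order $\sqrt{MST}$. We show that when the curves only go up, the product $MS$ becomes a sum. An algorithm that knows neither $S$ nor $T$ has regret $O(\sqrt{(M+S\log M)\,T\log T})$. We prove matching lower bounds, logarithms included, over a polynomial range of $M$ and $S$. In this range the minimax regret is $\Theta(\sqrt{MT\log T})$ if each expert improves once, and $\Theta(\sqrt{MT}\log T)$ if each improves twice, or any larger fixed number of times. The same algorithm is optimal up to logarithmic factors for rising curves constrained only by the area above them.**

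## I. INTRODUCTION

In the *selection of learning experts*, introduced by Allesiardo and Féraud [1], a player holds $M$ learning algorithms, which may be trained in parallel. At each round it follows one of them and observes only the resulting reward. The mean reward of an expert over time is its *learning curve*. It is observed in [1] that such a curve tends to rise, ends flat, and may stay on a long plateau before converging abruptly. The regret bounds of [1] compare the player with the final level of the best expert. They pay for the whole area above the curve of that expert, even if other experts were doing well in the meantime. A more demanding goal is to follow the upper envelope of the curves.

Two lines of work bear on this goal. The first is the theory of switching bandits. If the vector of means changes $L\ge1$ times, the optimal regret is $\sqrt{MLT}$ up to logarithms ([2], [3], [4]). One may replace $L$ by the number of changes of the best arm, or of its significant changes ([5], [6]). Changes have also been counted arm by arm [7], and heterogeneous classes of arms have been considered [8]. The second line assumes monotone means. Rising concave means were studied in [9], with model selection as a motivation. Without concavity, rising means have the same $T^{2/3}$ rate [10] as general means of bounded variation [11]. Decreasing means have the same $\sqrt{MLT}$ rate as general switching bandits [12].

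These results suggest that the direction of the changes does not affect the worst-case rate. Consider the simplest case, where every expert jumps once, from its plateau to its final level. The leader may change $M$ times, and to our knowledge the best available bound is of order $\min\{M\sqrt T,\ M^{1/3}T^{2/3}\}$. The second term comes from EXP3.S [2], compared with a sequence of experts that switches only when the envelope has risen by a fixed amount. For $M=T^{1/4}$ both terms equal $T^{3/4}$. We will see that the true rate is $T^{5/8}\sqrt{\log T}$.

*Our contribution:* We describe the curves by their total number $S$ of steps, counted expert by expert, and we obtain three results.

- In Section III we give an algorithm, RANKED TRIALS, whose regret against the envelope of rising curves is $O(\sqrt{(M+S\log M)T\log T})$. Since $L\le S\le ML$, this improves on $\sqrt{MLT}$ by a factor of up to $\sqrt M$, logarithms aside.
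- In Section IV we show that both logarithms are needed. We also show that one relapse per expert is enough to bring the product back.
- In Section V we return to the area budget of [1], and determine the optimal regret for rising curves up to logarithms.

The gain has a simple source. Checking whether an expert has overtaken the leader costs about $1/g$, where $g$ is its previous distance to the leader. Each improvement of the leader increases this distance, and only a step of the expert itself can reduce it. All the checks of one plateau therefore add up like a harmonic series.

## II. TRACKING OF LEARNING EXPERTS PROBLEM

Let $\{1,\dots,M\}$ be the set of experts, with $M\ge2$, and let $T\ge2$. Let $\mu_m(t)\in[0,1]$ be the mean reward of expert $m$ at round $t$. These means may depend on the past, but they are fixed before the player randomizes at round $t$. The player chooses an expert $m_t$ and observes a reward $y_t\in[0,1]$. Given the past and the player's randomization, $y_t$ has mean $\mu_{m_t}(t)$. The envelope and the regret are defined by:

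$$\mu^*(t)=\max_m\mu_m(t),\qquad R(T)=\sum_{t=1}^T\big(\mu^*(t)-\mu_{m_t}(t)\big).$$

*Definition 1:* The curves are *rising* if $\mu_m(t+1)\ge\mu_m(t)$ for all $m$ and $t$. A *step* is a pair $(m,t)$ with $t<T$ and $\mu_m(t+1)\ne\mu_m(t)$.

Assumptions on random curves are meant almost surely. No assumption is made on the size or the spacing of the steps. Our lower bounds use deterministic curves.

When the curves depend on the play, $R(T)$ refers to the curves actually realized. Comparison with what an expert would have achieved on its own is a different problem, studied in [13].

## III. TRACKING OF LEARNING EXPERTS AS AN INDEX POLICY WITH TRIALS

The algorithm restarts from scratch at rounds $1,2,4,\dots$, so the epoch that starts at round $n$ has length $n$. Within this epoch we use:

$$\Lambda=3\log(2n),\qquad r_k=\sqrt{2\Lambda/k},\qquad H=\sum_{i=1}^M\frac1i .$$

*Windows:* The *window* of expert $m$ is the list of its rewards since its last reset. Every run of $k$ consecutive rewards of the window, with average $\bar y$, defines an interval $[\bar y-r_k,\bar y+r_k]$. Let $[L_m,U_m]$ be the intersection of $[0,1]$ with all these intervals. When a reward makes the intersection empty, the expert is *reset*: its window is closed and an empty one is opened. The index of expert $m$ is

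$$2U_m-L_m .$$

*Trials:* An expert with a low index may have improved unnoticed. To find out, the player occasionally opens a *trial* on it. A trial is an additional candidate with its own list of rewards $z_1,\dots,z_\ell$, and choosing the trial means playing its expert $m$. Its index is

$$2A-U_m,\qquad\text{where}\quad A=\min_{1\le k\le\ell}\frac{1+z_1+\dots+z_k}{k}.$$

A trial thus stays in play while its rewards average about halfway between the old level of the expert and the best competing index.

**Algorithm 1** RANKED TRIALS (one epoch of length $n$)

```
Open an empty window for each expert, and set Z = 0
For each round of the epoch
  ε = sqrt( Λ (M + H Z) / n )
  With probability min(1, ε)
    Draw i in {1,...,M} with probability q_i = 1/(2M) + 1/(2iH)
    Open a trial on the expert with the i-th largest L_m
    Choose this trial
  Otherwise
    Choose the expert or the trial with the largest index
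  Play the corresponding expert m, and add the reward to its window
  If a trial was chosen, also add the reward to that trial
  If the interval of m is empty
    Reset m, delete its trials, and set Z = Z + 1
End for
```

Ties are broken by a fixed rule.

Several ingredients have precedents. Resetting one arm at a time is analyzed in [7]. Random bursts of exploration, at a rate that grows with the number of detected changes, are used in [4]. A trial is a one-sided sequential test in the spirit of [14], and of the rules of [15] for infinitely many arms. Drawing rank $i$ with probability proportional to $1/i$ is used for best arm identification in [16]. What is new here is the analysis, which measures the delay separately at each level of reward and charges it to the plateaus below that level.

*Proposition 1:* For rising curves, the expected regret of RANKED TRIALS over an epoch of length $n$, or over an initial part of it, is at most

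$$40\sqrt{\Lambda n\,(M+H\,\mathbb E[Z])},$$

where $Z$ is the number of resets during these rounds.

*Theorem 1:* For rising curves with at most $S$ steps in total, RANKED TRIALS satisfies:

$$\mathbb E[R(T)]=O\Big(\sqrt{(M+S\log M)\,T\log T}\Big).$$

If the curves are instead allowed to fall at most $\zeta$ below any of their earlier values, the bound holds with an additional term $O(\zeta T)$.

When each expert is known to improve at most once, one logarithm can be saved.

*Theorem 2:* Let RANKED TRIALS be run with the constant rate $\varepsilon=\sqrt{\Lambda M/n}$ in each epoch. For rising curves with at most one step each:

$$\mathbb E[R(T)]=O\big(\sqrt{MT\log T}\big).$$

The constants in these bounds are absolute. All proofs are in the appendix.

## IV. TRACKING OF LEARNING EXPERTS AS AN ADVERSARIAL PROBLEM

In this section the rewards are Bernoulli, and the curves are deterministic with values in $[1/4,3/4]$. The algorithm is arbitrary, may be randomized, and may know $S$ and $T$. The *gap* of expert $m$ is $\mu^*(t)-\mu_m(t)$.

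We build the curves one *slot* at a time, a slot being an interval of $\tau$ rounds. The basic tool is a version of an argument of Garivier and Moulines [3]: a neglected expert can overtake the leader without being noticed. Let $c=2^{-10}$.

*Lemma 1:* Fix curves up to the end of a slot, and suppose that they are constant on the slot. Let $m$ have gap $g>0$ there, with $\mu^*+g\le3/4$, and let $\sqrt\tau\le x\le g\tau$. Suppose that the pulls of $m$ contribute at most $c\tau/x$ to the expected regret of the slot. Then the mean of $m$ can be raised by $2g$, from some round of the slot onward, so that the expected regret of the slot is at least $x/2$.

We call this modification an *attack*. It raises the envelope by $g$ and has no effect on earlier slots. Repeated attacks with doubling gaps give the first logarithm.

*Theorem 3:* Let $S\ge1$ and $T\ge64M$. For any algorithm there exist rising curves, with at most $S$ steps in total and at most one step each, such that:

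$$\mathbb E[R(T)]=\Omega\Big(\sqrt{MT\,\min\{M,\ S,\ \log(T/M)\}}\Big).$$

The second logarithm has a different cause. Former leaders can be grouped by the time elapsed since they led, on a doubling scale, and any of the groups can be attacked. The player must watch all the groups at once. The adversary, however, pays only one step for an expert, which then passes through every group as it ages.

*Theorem 4:* Let $Q=\min\{M,S\}$ and $X=\min\{Q,\ Q^2T/S^3\}$, and suppose $X\ge2^{16}$. For any algorithm there exist rising curves with at most $S$ steps in total such that:

$$\mathbb E[R(T)]=\Omega\big(\sqrt{ST}\,\log X\big).$$

If $S\le M$, each curve has at most two steps.

*Corollary 1:* Fix $a>0$. Suppose that $\min\{M,S\}\ge T^a$ and $\max\{M,S\}^3\le M^2T^{1-a}$. For large $T$, the minimax regret over rising curves with at most $S$ steps is

$$\Theta\Big(\sqrt{MT\log T}+\sqrt{ST}\,\log T\Big),$$

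with constants that depend only on $a$.

*Proof:* The assumptions give $T/M\ge T^a$, $X\ge T^a$ and $\log M\le\log T$. The result follows from Theorems 1, 3 and 4. □

An upper limit on $S$ is unavoidable: at $S^3=M^2T$, the quantity $\sqrt{ST}$ reaches the rate $M^{1/3}T^{2/3}$ of arbitrary rising curves.

The usual construction for switching bandits shows that the direction of the steps is essential.

*Proposition 2:* Let $T\ge8M^2$. For any algorithm there exist curves, each with at most one upward and one downward step, such that $\mathbb E[R(T)]=\Omega(M\sqrt T)$.

TABLE I: Minimax regret against the envelope for $T^a\le M\le T^{1-a}$ and large $T$.

| Each curve has at most | Regret | Source |
|---|---|---|
| no step | $\Theta(\sqrt{MT})$ | [2], [17] |
| one upward step | $\Theta(\sqrt{MT\log T})$ | Theorems 2 and 3 |
| $s$ upward steps, for fixed $s\ge2$ | $\Theta(\sqrt{MT}\log T)$ | Theorems 1 and 4 |
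| one upward and one downward step | $\Omega(M\sqrt T)$ if $T\ge8M^2$ | Proposition 2 |

## V. APPLICATION TO LEARNING CURVES WITH BUDGET

Theorem 1 suits experts that replace their deployed policy only at a few checkpoints, and only by a better one. Other experts improve a little at every round. In [1] a curve is described by a ceiling $\mu_m\ge\mu_m(t)$ and a budget $B\ge\sum_t(\mu_m-\mu_m(t))$. Accordingly, we define the *total budget* of non-decreasing functions $f_1,\dots,f_M$ as

$$\sum_{m=1}^M\sum_{t=1}^T\big(f_m(T)-f_m(t)\big).$$

For rising curves in the model of [1], it is at most $MB$. The same algorithm handles steps and gradual progress together.

*Theorem 5:* Suppose that each curve is the sum of two non-decreasing functions. Suppose that the first ones have at most $S$ steps in total, and that the second ones have total budget at most $\bar B$. Then RANKED TRIALS satisfies:

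$$\mathbb E[R(T)]=O\Big(\sqrt{(M+S\log M)\,T\log T}+(\bar B\,T\log T)^{1/3}\sqrt{\log M}\Big).$$

*Theorem 6:* Let $T\ge M$ and $0\le\bar B\le MT$. For any algorithm there exist rising curves of total budget at most $\bar B$ such that:

$$\mathbb E[R(T)]=\Omega\big(\sqrt{MT}+(\bar BT)^{1/3}\big).$$

The budget term has no polynomial factor in $M$. A few slow learners therefore cost about the same in a large pool as in a small one.

The regret of [1] is measured against the highest ceiling. It equals $B_{\rm env}+R(T)$, where $B_{\rm env}=\sum_t(\max_m\mu_m-\mu^*(t))\le B$ is the area above the envelope. Theorem 3 of [1] bounds its expectation by $B+O(\sqrt{MT\log M})$, without assuming that the curves rise. Since $(MBT)^{1/3}\le B+\sqrt{MT}$, our bound for rising curves is never worse, up to logarithms.

It can also be much smaller than the loss of any fixed expert. Let one expert have constant mean $1/2-T^{-1/4}$, and let a second one jump from $0$ to $1/2$ at time $T^{3/4}$. Each of them loses an amount of order $T^{3/4}$ against the highest ceiling, whereas RANKED TRIALS loses $O(\sqrt{T\log T})$.

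## VI. CONCLUSION

When learning curves only go up, the number of experts and the number of their improvements enter the regret as a sum. If every expert improves a bounded number of times, following the current best expert costs only a logarithmic factor more than in the stationary problem. We determined this factor exactly for polynomially many experts.

The exact logarithms remain open outside the range of Corollary 1, and for the budget term of Theorem 5. We also do not know whether rising staircases can be combined with the non-monotone contamination of [1] at a cost linear in its budget. Our results are theoretical, and the constants have not been optimized.

## REFERENCES

[1] R. Allesiardo and R. Féraud, "Selection of learning experts," in *IJCNN*, 2017.

[2] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire, "The nonstochastic multiarmed bandit problem," *SIAM J. Comput.*, vol. 32, no. 1, pp. 48–77, 2002.

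[3] A. Garivier and E. Moulines, "On upper-confidence bound policies for switching bandit problems," in *ALT*, 2011.

[4] P. Auer, P. Gajane, and R. Ortner, "Adaptively tracking the best bandit arm with an unknown number of distribution changes," in *COLT*, 2019.

[5] J. Suk and S. Kpotufe, "Tracking most significant arm switches in bandits," in *COLT*, 2022.

[6] Y. Abbasi-Yadkori, A. György, and N. Lazić, "A new look at dynamic regret for non-stationary stochastic bandits," arXiv:2201.06532, 2022.

[7] L. Besson, E. Kaufmann, O.-A. Maillard, and J. Seznec, "Efficient change-point detection for tackling piecewise-stationary bandits," *Journal of Machine Learning Research*, vol. 23, 2022.

[8] O. Levy, N. Touitou, and A. Rosenberg, "Nonstationary multi-armed bandits with heterogeneous arm classes," arXiv:2611.37460, 2026.

[9] A. M. Metelli, F. Trovò, M. Pirola, and M. Restelli, "Stochastic rising bandits," in *ICML*, 2022.

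[10] C. Migali, M. Mussi, G. Genalti, and A. M. Metelli, "Tightening regret lower and upper bounds in restless rising bandits," in *NeurIPS*, 2025.

[11] O. Besbes, Y. Gur, and A. Zeevi, "Stochastic multi-armed-bandit problem with non-stationary rewards," in *NIPS*, 2014.

[12] J. Seznec, P. Ménard, A. Lazaric, and M. Valko, "A single algorithm for both restless and rested rotting bandits," in *AISTATS*, 2020.

[13] A. Agarwal, H. Luo, B. Neyshabur, and R. E. Schapire, "Corralling a band of bandit algorithms," in *COLT*, 2017.

[14] E. S. Page, "Continuous inspection schemes," *Biometrika*, vol. 41, 1954.

[15] D. A. Berry, R. W. Chen, A. Zame, D. C. Heath, and L. A. Shepp, "Bandit problems with infinitely many arms," *Ann. Statist.*, vol. 25, 1997.

[16] Y. Abbasi-Yadkori, P. Bartlett, V. Gabillon, A. Malek, and M. Valko, "Best of both worlds: Stochastic & adversarial best-arm identification," in *COLT*, 2018.

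[17] J.-Y. Audibert and S. Bubeck, "Minimax policies for adversarial and stochastic bandits," in *COLT*, 2009.

## APPENDIX

### Proof of Proposition 1

All rounds below belong to the part of the epoch under consideration. The quantities $L_m(t)$, $U_m(t)$ and $\varepsilon_t$ are taken at the start of round $t$. Let $u(t)$ be the largest index at that moment, among experts and trials. Note that $u(t)\ge U_m(t)\ge0$ for all $m$. We write:

$$\Delta_t=\mu^*(t)-\mu_{m_t}(t),\qquad \varepsilon^{(i)}=\sqrt{\Lambda(M+Hi)/n},\qquad \Gamma=\sqrt{\Lambda n(M+HZ)}.$$

Then $\sum_t\varepsilon_t\le\Gamma$. Also $\Lambda\ge2$ and $\Gamma\ge2$.

*Step 1: concentration.* Let $\mathcal E$ be the following event: for every run of $k$ consecutive pulls of one expert, the average reward is within $r_k/2$ of the average of the corresponding means. A run is determined by its first round and its length. The Azuma–Hoeffding inequality and a union bound give

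$$P(\mathcal E^c)\le2n^2e^{-\Lambda}=\frac1{4n}.$$

On $\mathcal E$ three facts hold.

- (a) $L_m(t)\le\mu_m(t)$, because the curve is rising.
- (b) If every pull in the current window of $m$ had mean at least $\theta$, where $\theta\le1$, then $U_m(t)\ge\theta$.
- (c) If a window is closed by its $k$-th reward, the means of its pulls span a range larger than $r_k$. Otherwise the midpoint of this range would lie in every interval of the window.

*Step 2: windows.* Let $e_t=(U_m(t)-L_m(t))+(\mu_m(t)-U_m(t))_+$, where $m=m_t$. Consider a window that receives $k\ge1$ pulls, with means $\nu_1\le\dots\le\nu_k$. Let $[L^i,U^i]$ be its interval after $i$ pulls. For $i\le k-1$ these intervals are nonempty and nested.

The first width is $1$, and $U^i-L^i\le2r_i$ for $i\ge1$. On $\mathcal E$, for $i\le k-1$, the run of pulls $i,\dots,k-1$ gives:

$$\nu_i\le\frac{\nu_i+\dots+\nu_{k-1}}{k-i}\le L^{k-1}+\tfrac32r_{k-i}\le U^{i-1}+\tfrac32r_{k-i}.$$

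For the last pull we use $\nu_k-U^{k-1}\le1$. The window therefore contributes to $\sum_te_t$ at most

$$2+\tfrac72\sum_{i<k}r_i\le2+7\sqrt{2\Lambda k}\le12\sqrt{\Lambda k}.$$

There are $M+Z$ windows and at most $n$ pulls. By the Cauchy–Schwarz inequality,

$$\sum_te_t\le12\sqrt{\Lambda n(M+Z)}\le12\Gamma\quad\text{on }\mathcal E.\tag{1}$$

*Step 3: trials.* For the analysis, give each trial a capital, initially $1$. At each round where the trial is chosen, add to its capital

$$y_t-\mu_{m_t}(t)-\frac{\Delta_t}4=y_t-\frac{3\mu_{m_t}(t)+\mu^*(t)}4.$$

Once the capital is negative, freeze it and call the trial *spent*. A capital is never below $-1$.

Let $\mathcal T$ be the set of rounds at which the chosen candidate is a trial that is not yet spent, new trials included. Whether $t\in\mathcal T$ is decided before $y_t$ is drawn, so $\sum_{t\in\mathcal T}(y_t-\mu_{m_t}(t))$ has mean zero. Summing all capitals and taking expectations gives:

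$$\mathbb E\sum_{t\in\mathcal T}\Delta_t\le8\,\mathbb E[\text{number of trials}]\le8\,\mathbb E\sum_t\varepsilon_t\le8\,\mathbb E[\Gamma].\tag{2}$$

Now let $t\notin\mathcal T$ and $m=m_t$. The chosen candidate has index $u(t)$. If it is the expert itself, then by (a),

$$u(t)=2U_m(t)-L_m(t)\le\mu_m(t)+2e_t.$$

If it is a spent trial, consider the prefix of its rewards at which its capital became negative. Both $\mu_m$ and $\mu^*$ are non-decreasing, so this prefix gives $A\le(3\mu_m(t)+\mu^*(t))/4$. Hence

$$u(t)=2A-U_m(t)\le\mu^*(t)-\Delta_t/2+e_t.$$

In both cases:

$$\Delta_t\le2\big(\mu^*(t)-u(t)\big)_++2e_t\quad\text{on }\mathcal E,\text{ for }t\notin\mathcal T.\tag{3}$$

*Step 4: the delay at one level.* For $\theta\in(0,1]$, let $W(\theta)=\{t:\ u(t)+\varepsilon_t<\theta\le\mu^*(t)\}$. Then

$$\sum_t\big(\mu^*(t)-u(t)\big)_+\le\sum_t\varepsilon_t+\int_0^1|W(\theta)|\,d\theta.\tag{4}$$

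Fix $\theta$. Let $s$ be the first round with $\mu^*(s)\ge\theta$. If there is none, $W(\theta)$ is empty. Let $m$ be the first expert with $\mu_m(s)\ge\theta$, and let $w$ be its window at the start of round $s$. The mean of $m$ stays at least $\theta$ from round $s$ on. By (b), any later window of $m$ has $U_m\ge\theta$ on $\mathcal E$. Therefore:

$$\text{on }\mathcal E,\quad t\ge s\ \text{ and }\ u(t)<\theta\ \Longrightarrow\ w\text{ is open at the start of round }t.\tag{5}$$

Let $W'(\theta)$ be the set of rounds of $W(\theta)$ at whose start $w$ is open. It equals $W(\theta)$ on $\mathcal E$. Membership of $t$ in $W'(\theta)$ is decided before the player randomizes at round $t$.

For $t\in W'(\theta)$, let $d_t=\theta-U_m(t)$, so that $\varepsilon_t<d_t\le1$. Let $\rho_t$ be the rank of $m$ in the decreasing order of the $L_j(t)$. Call $t\in W'(\theta)$ *decisive* if a trial is opened on $m$ at round $t$ and satisfies $A\ge\theta-d_t/2$ for its whole life.

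For a trial opened on $m$ at round $t$, put $Y_k=1+\sum_{i\le k}(z_i-\theta+d_t/2)$. The round is decisive exactly when $Y_k$ never becomes negative. Each $z_i$ has conditional mean at least $\theta$, so $\exp(-4d_tY_k)$ is a supermartingale by Hoeffding's lemma. By the maximal inequality for nonnegative supermartingales, $Y_k$ stays nonnegative with probability at least $1-e^{-4d_t}\ge d_t/2$. Given the past, a round $t\in W'(\theta)$ is thus decisive with probability at least

$$h_t=\varepsilon_t\,q_{\rho_t}\,d_t/2.$$

While $w$ is open, $U_m$ cannot increase. After a decisive round $t$, and as long as $w$ is open, the trial therefore has index at least $2\theta-d_t-U_m(t)=\theta$. So no later round lies in $W'(\theta)$, and at most one round is decisive. Let $F(\theta)=\max_{t\in W'(\theta)}1/h_t$, with $F(\theta)=0$ if the set is empty. We obtain:

$$\mathbb E|W'(\theta)|\le\mathbb E\sum_{t\in W'(\theta)}\frac{\mathbf 1\{t\text{ is decisive}\}}{h_t}\le\mathbb E[F(\theta)].\tag{6}$$

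Since $q_{\rho_t}\ge1/(2M)$ and $d_t>\varepsilon_t\ge\varepsilon^{(0)}$, we always have $F(\theta)\le4M/(\varepsilon^{(0)})^2\le2n$.

*Step 5: summing over the levels.* We work on $\mathcal E$. The nonempty intervals of a window are nested, so we can fix a point that lies in all of them. Call it the *plateau* of the window. Let $v_i$ be the plateau of the window opened by the $i$-th reset.

Let $t_0$ be a round that minimizes $u$, and let $v_0=u(t_0)$. A window open at the start of round $t_0$ has plateau at most $v_0$. Its lower end is therefore at most $v_0$ during its whole life.

Let $t\in W'(\theta)$. From $\theta>2U_m(t)-L_m(t)$ we get $\theta-L_m(t)<2d_t$, so

$$\frac1{h_t}\le\frac4{\varepsilon_t\,q_{\rho_t}\,(\theta-L_m(t))}.$$

*Case 1: $L_m(t)\le v_0$.* We have $q_{\rho_t}\ge1/(2M)$ and $\theta-v_0\ge\theta-u(t)>\varepsilon^{(0)}$. Hence:

$$\frac1{h_t}\le8M\,\frac{\mathbf 1\{\theta-v_0>\varepsilon^{(0)}\}}{\varepsilon^{(0)}(\theta-v_0)}.\tag{7}$$

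*Case 2: $L_m(t)>v_0$.* Then $w$ is not open at the start of round $t_0$. Since $u(t_0)<\theta$, (5) forces $t_0<s\le t$. Consider the $\rho_t$ experts $j$ of rank at most $\rho_t$. They satisfy $L_j(t)\ge L_m(t)>v_0$. Their current windows were thus not open at the earlier round $t_0$, so they were opened by resets. If such a window was opened by the $i$-th reset, then

$$\varepsilon^{(i)}\le\varepsilon_t\qquad\text{and}\qquad L_m(t)\le v_i\le u(t)<\theta-\varepsilon_t .$$

Using $q_{\rho_t}\ge1/(2\rho_tH)$, we obtain:

$$\frac1{h_t}\le\frac{8H\rho_t}{\varepsilon_t(\theta-L_m(t))}\le8H\sum_{i=1}^Z\frac{\mathbf 1\{\theta-v_i>\varepsilon^{(i)}\}}{\varepsilon^{(i)}(\theta-v_i)}.\tag{8}$$

Thus $F(\theta)$ is at most the sum of the right-hand sides of (7) and (8). The points $v_i\ge0$ do not depend on $\theta$. Since $\varepsilon^{(i)}\ge n^{-1/2}$, for every $i\ge0$ we have

$$\int_0^1\frac{\mathbf 1\{\theta-v_i>\varepsilon^{(i)}\}}{\theta-v_i}\,d\theta\le\frac{\log n}2\le\frac\Lambda6 .$$

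We also have $\sum_{i=1}^ZH/\sqrt{M+Hi}\le2\sqrt{M+HZ}-2\sqrt M$. Therefore, on $\mathcal E$:

$$\int_0^1F(\theta)\,d\theta\le\frac43\sqrt{\Lambda n}\left(\sqrt M+\sum_{i=1}^Z\frac H{\sqrt{M+Hi}}\right)\le\frac83\Gamma.\tag{9}$$

*Step 6: conclusion.* Combining (4), (6) and (9), and using $F\le2n$ outside $\mathcal E$, gives

$$\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_t\big(\mu^*(t)-u(t)\big)_+\Big]\le\tfrac{11}3\,\mathbb E[\Gamma]+\tfrac12 .$$

The event $\mathcal E^c$ contributes at most $1/4$ to the expected regret. With (1), (2) and (3), the expected regret is at most

$$\Big(8+\tfrac{22}3+24\Big)\mathbb E[\Gamma]+\tfrac54\le40\,\mathbb E[\Gamma].$$

Jensen's inequality completes the proof. □

### Proof of Theorem 1

By (c), on $\mathcal E$ each closed window contains a step of its expert between its first and last pulls. Different windows contain different steps, so $Z\le S$ on $\mathcal E$. Since $Z\le n$ always, $\mathbb E[Z]\le S+1/4$. We apply Proposition 1, use $H\le M$ to absorb the term $H/4$, and sum over the epoch lengths $n=1,2,4,\dots\le T$. This gives the first claim.

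Suppose now only that $\mu_m(t')\ge\mu_m(t)-\zeta$ whenever $t\le t'$. The same then holds for $\mu^*$. Facts (b) and (c) are unchanged. Monotonicity was used in four places.

- Fact (a) becomes $L_m(t)\le\mu_m(t)+\zeta$.
- The bound on $\nu_i$ in Step 2 gains a term $\zeta$.
- The bound on $A$ in Step 3 gains a term $\zeta$.
- In Step 4 we replace $\mu^*$ by $\mu^*-\zeta$ in the definitions of $W(\theta)$ and $s$, and take $m$ with $\mu_m(s)\ge\theta+\zeta$. The mean of $m$ again stays at least $\theta$, and (4) gains a term $\zeta n$.

Each change adds $O(\zeta n)$ to the regret of the epoch. □

### Proof of Theorem 2

We repeat the proof of Proposition 1 with $\varepsilon_t=\varepsilon^{(0)}$. Now $\sum_t\varepsilon_t\le\sqrt{\Lambda Mn}$, and $Z\le M$ on $\mathcal E$. So (1), (2) and the first term of (4) are $O(\sqrt{\Lambda Mn})$. It remains to show that Case 2 of Step 5 never occurs, since (7) alone gives $\int_0^1F\le\frac43\sqrt{\Lambda Mn}$ on $\mathcal E$.

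Suppose that $\mathcal E$ holds and that $W(\theta)$ is nonempty. Then $s$ is not the first round of the epoch, since otherwise (b) would give $U_m\ge\theta$ throughout. The only step of $m$ therefore occurs between rounds $s-1$ and $s$. By (c), $m$ is not reset before round $s$, so $w$ is open at the start of every round up to $s$. If $t_0>s$, then $w$ is open at the start of round $t_0$ by (5). In either case $w$ is open at the start of round $t_0$, and Case 1 applies. Summing over the epochs gives the result. □

### Proof of Lemma 1

Let $\ell=\lceil x/g\rceil$. Then $\ell\le\tau$ and $\ell\le2x/g$. Also $\ell g^2\ge xg\ge x^2/\tau\ge1$. The slot contains $\lfloor\tau/\ell\rfloor\ge\tau g/(4x)$ disjoint blocks of $\ell$ rounds. The expected number of pulls of $m$ in the slot is at most $c\tau/(xg)$. In some block it is therefore at most $4c/g^2\le\ell/4$.

Raise the mean of $m$ by $2g$ from the first round of this block. For Bernoulli laws with means $p,p'\in[1/4,3/4]$, the Kullback–Leibler divergence is at most $\frac{16}3(p-p')^2$. By the chain rule, the divergence from the old to the new law of the history, up to the end of the block, is at most

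$$\frac{4c}{g^2}\cdot\frac{16}3\cdot4g^2=\frac1{12}.$$

By Pinsker's inequality, the total variation distance is less than $1/4$. Under the new curves, $m$ is thus pulled at most $\ell/2$ times in the block, in expectation. Every other expert now has gap at least $g$, so the expected regret of the block is at least $g\ell/2\ge x/2$. □

### Proof of Theorem 3

We first record a consequence of Lemma 1. Take $N\le T$ slots of length $\tau=\lfloor T/N\rfloor\ge T/(2N)$, and keep the curves constant on any remaining rounds. Let

$$g_0=\sqrt{M/(2\tau)}\le\sqrt{MN/T},\qquad x=\sqrt{M\tau/2}.$$

Suppose that each slot starts with at least $M/2$ designated experts of gap at least $g_0$. Consider the continuation in which the curves stay constant on the slot. If every designated expert contributes more than $c\tau/x$, the expected regret of the slot is at least $(M/2)c\tau/x=cx$. Otherwise an attack on one of them gives at least $x/2$. Provided that the means stay at most $3/4$, we obtain, with at most one attack per slot:

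$$\mathbb E[R(T)]\ge Ncx\ge\frac c2\sqrt{NMT}.\tag{10}$$

Now let $N=\min\{\lfloor M/2\rfloor,\ S,\ \lfloor\log_8(T/M)\rfloor-1\}\ge1$. Start with one expert at $1/4+g_0$ and all the others at $1/4$. In each slot, designate the experts that are still at $1/4$. If a slot ends without an attack, raise one of them by twice its gap before the next slot.

Slot $i\in\{0,\dots,N-1\}$ then starts with at least $M-N\ge M/2$ designated experts, of gap $2^ig_0$. There are at most $N\le S$ steps, all on different experts. The means stay at most $3/4$, because

$$(2^Ng_0)^2\le4^NNM/T\le8^NM/T\le1/8.$$

The theorem follows from (10). □

### Proof of Theorem 4

*Parameters.* Let $J=\lfloor\log_{16}X\rfloor-3\ge1$. Then $J=\Omega(\log X)$ and $2^{J+5}\le16^{J+3}\le X$. We set:

$$\beta=\lfloor Q/2^{J+5}\rfloor,\qquad N=\lfloor S/(2\beta)\rfloor,\qquad\tau=\lfloor T/N\rfloor,\qquad g_0=\sqrt{\beta/\tau},\qquad\omega=\sqrt{\beta\tau}.$$

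Then $\beta\ge Q/2^{J+6}$, $N\ge2^{J+4}$ and $S/4\le\beta N\le S/2$. Since $X\ge1$ implies $S\le T$, we also have $\tau\ge T/(2N)$. Consequently:

$$(2^JNg_0)^2\le\frac{2\cdot4^J\beta N^3}T\le\frac{4^JS^3}{4\beta^2T}\le\frac{16^{J+3}S^3}{4Q^2T}\le\frac14.\tag{11}$$

*Construction.* All experts start at $1/4$. Form $\lfloor M/\beta\rfloor\ge2^{J+2}$ disjoint batches of $\beta$ experts. At the start of each of the $N$ slots, *lift* the next batch, in cyclic order, to $g_0$ above the current envelope.

Each slot may also contain one attack, labelled by a *scale* $j\in\{2,\dots,J+1\}$. Scale $j$ is *ready* in slot $i$ if $i\ge2^{j+1}$ and the preceding $2^{j+1}-1$ slots contain no attack of scale $j$ or larger.

For a ready scale $j$, consider the experts lifted in the slots $i-b$ with $2^j\le b<2^{j+1}$. Let $G_j$ consist of those that have not been attacked since that lift. There are enough batches for none of them to have been lifted again, and the groups $G_j$ are disjoint. Members of $G_j$ have gap at least $2^jg_0$. Hence $x_j=2^j\omega=2^jg_0\tau$ is an admissible value of $x$ for them in Lemma 1.

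Consider the continuation in which the curves stay constant on slot $i$. If, for some ready $j$, a member of $G_j$ contributes at most $c\tau/x_j$, attack one such member and give the attack scale $j$. Otherwise keep the curves constant on the slot.

*Size of the groups.* Attacks of scale $j$ are at least $2^{j+1}$ slots apart, and none occurs before slot $2^{j+1}$. There are thus at most $N/2^{j+1}$ of them, and at most $N/4$ attacks in all.

Let $j$ be ready. For each $k<j$, the preceding $2^{j+1}-1$ slots contain at most $2^{j-k}$ attacks of scale $k$. They contain fewer than $2^{j-1}$ attacks in all, so

$$|G_j|\ge\beta2^j-2^{j-1}\ge\beta2^{j-1}.$$

*Height and number of steps.* We claim that members of $G_j$ have gap at most $4^jg_0/2$. Such a gap is the rise of the envelope since the expert was lifted, and an attack raises the envelope by the gap of the attacked expert. By induction on $j$, the gap is at most

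$$2^{j+1}g_0+\sum_{k=2}^{j-1}2^{j-k}\,\frac{4^kg_0}2=\frac{4^jg_0}2 .$$

For any sequence of attacks obeying these rules, the total rise of the envelope is therefore at most

$$Ng_0+\sum_{j=2}^{J+1}\frac N{2^{j+1}}\cdot\frac{4^jg_0}2=2^JNg_0\le\frac12,$$

by (11). So all means stay in $[1/4,3/4]$, as Lemma 1 requires.

The curves are rising and have at most $\beta N+N/4\le S$ steps. If $S\le M$, then $\beta N\le M$ and no batch is lifted twice. Each expert then has at most one lift and one attack.

*Regret.* A slot with an attack of scale $j$ has expected regret at least $2^{j-1}\omega$. Let $D$ be the sum of $2^{j-1}$ over all attacks. In a slot without an attack, each ready scale contributes at least $|G_j|\,c\tau/x_j\ge c\omega/2$.

We count the pairs (slot, scale) for which the scale is not ready. The condition $i\ge2^{j+1}$ excludes at most $2^{J+3}$ pairs. An attack of scale $j$ excludes at most $\sum_{k=2}^j2^{k+1}\le8\cdot2^{j-1}$ pairs. At least $3N/4$ slots have no attack. Therefore:

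$$\mathbb E[R(T)]\ge\omega D+\frac{c\,\omega}2\Big(\frac{3NJ}4-2^{J+3}-8D\Big)\ge\frac c8\,\omega NJ,$$

where we used $4c\le1$ and $2^{J+3}\le NJ/2$. Finally, $\omega N\ge\sqrt{\beta NT/2}\ge\sqrt{ST/8}$. □

### Proof of Proposition 2

We use (10) with $N=\lfloor M/2\rfloor$ and the corresponding $g_0$. One expert stays at $1/4+g_0$, and the others start at $1/4$. In each slot, designate the experts at $1/4$ that have never been attacked. There are at least $M/2$ of them. An attacked expert returns to $1/4$ after its slot. The means stay at most $3/4$, because $g_0^2\le M^2/(2T)\le1/16$. Inequality (10) gives $\Omega(M\sqrt T)$. □

### Proof of Theorem 5

Consider the epoch that starts at round $n$, truncated at $T$. Let $V$ be the total rise, during this epoch, of the second functions in the decomposition. Each of the rounds $1,\dots,n$ contributes at least $V$ to their total budget, so $V\le\bar B/n$.

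At most $S$ closed windows contain a step of the first function of their expert. Let the other closed windows have lengths $k_1,\dots,k_{Z'}$, whose sum is at most $n$. On $\mathcal E$, fact (c) and the convexity of $k\mapsto r_k$ give:

$$V\ge\sum_{i=1}^{Z'}r_{k_i}\ge Z'\sqrt{2\Lambda Z'/n}.$$

Hence $\mathbb E[Z]\le S+\big(\bar B^2/(\Lambda n)\big)^{1/3}+1/4$. By Proposition 1, the expected regret of the epoch is

$$O\Big(\sqrt{\Lambda n(M+HS)}+\sqrt H\,(\Lambda\bar Bn)^{1/3}\Big).$$

Summing over the epochs gives the result. □

### Proof of Theorem 6

For $T\ge M$, any algorithm has expected regret $\Omega(\sqrt{MT})$ on some Bernoulli problem with constant means [2]. Such a problem has total budget zero.

Let $N=\lfloor(\bar B^2/(16T))^{1/3}/M\rfloor$, which is at most $T$. If $N=0$, then $(\bar BT)^{1/3}=O(\sqrt{MT})$ and we are done.

Otherwise we use (10). Start slot $i\in\{0,\dots,N-1\}$ with expert $1$ at $1/4+(2i+1)g_0$. Place all the other experts at $1/4+2ig_0$, and designate them. The curves are rising whether or not attacks occur. Every mean exceeds $1/4$ by at most

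$$2Ng_0\le2\sqrt{MN^3/T}\le\frac{\bar B}{2MT}\le\frac12 .$$

The means thus stay at most $3/4$, and the total budget is at most $\bar B$. Inequality (10) gives $\Omega(\sqrt{NMT})=\Omega((\bar BT)^{1/3})$. The worse of the two instances proves the theorem. □
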